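# Feasible and Exact Solutions of Strictly Convex Quadratic Programs in a Dimension-Free Number of Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The active set based suboptimal method (ASBSM) of [1] seeks a feasible point of a strictly convex quadratic program with prescribed suboptimality. It is proved there to terminate when the tolerance exceeds a threshold, with no bound on the iterations. We remove the threshold and give a new dual ascent method with an explicit bound. Let $r$ be a known bound on the norm of the optimizer, $\delta$ its distance to the nearest inactive constraint (capped at $r$), and $k$ the rank of the active constraints, equalities included. In exact real arithmetic, the method returns the optimizer after $O(r^2/\delta^2+k\log 2k)$ steps. Each step uses linear algebra and at most one violated constraint. The count does not otherwise depend on the dimension, the number of constraints, the multipliers or the conditioning, and no constraint qualification is assumed. Logarithmically many linear feasibility tests decide when to stop, and none is needed if bounds on $\delta$ and $k$ are supplied. In high dimension, every deterministic method that sees one violated constraint per step needs $\Omega(r^2/\delta^2+k)$ steps in the worst case.

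## 1 Introduction

Dual gradient methods for quadratic programming (QP) have cheap iterations, but their primal iterates are usually infeasible. ASBSM [1] addresses this by imposing an estimated active set as equalities and searching the resulting face. Its main guarantee [1, Lemma 3] is finite termination for tolerances above an instance-dependent threshold. That threshold is positive unless the inequalities can be discarded without changing the optimizer.

Finite identification of active constraints is classical [2]. Díaz, Izquierdo Lehmann, Lu and Yang [3] bound the identification time of several primal-dual methods without strict complementarity. Their bounds involve a metric subregularity modulus, the distance to the primal-dual solution set, and both primal and dual margins. Standard rates for dual gradient methods [4] involve the norm of an optimal multiplier and give approximate feasibility.

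Methods that process one violated constraint at a time have other restrictions. The perceptron bound [5] is dimension-free, but needs a point with a positive margin on *every* constraint. Cutting plane methods for feasibility [6–9] likewise need an interior ball. The exact linear programming algorithms of Chubanov [10] and of Dadush, Végh and Zambelli [11] avoid this requirement, with bounds polynomial in the dimension.

This paper makes three contributions.

1. For every tolerance, we bound the number of steps needed to find an exactly feasible solution within that tolerance. The bound is dimension-free and involves only primal quantities (Theorem 1).
2. We obtain the exact optimizer in $O(r^2/\delta^2+k\log 2k)$ steps and logarithmically many stopping tests (Theorem 2). Thus the constraints with zero margin add only $O(k\log 2k)$ to the perceptron bound, however numerous or nearly dependent they are. ASBSM admits no bound in these parameters (Example 1).
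3. For deterministic methods that see one violated constraint per step, we show that this count is optimal in high dimension, up to the factor $\log 2k$ in its second term (Theorem 3).

Several ingredients come from earlier work. Adding and retiring cuts by leverage score is due to Vaidya [6], and a regularized determinant is used in [7]. Keeping separate determinant weights, changed one at a time under a discrepancy penalty, appears in [9]. Inferring that a provably small slack is zero is the principle behind [10], and a potential is carried across dimension reductions in [12]. The new points are a potential bound that charges only for the rank of the nearly active constraints, and a margin estimate for objective cuts modulo their span.

Section 2 states the problem and revisits ASBSM. Section 3 presents the method, Section 4 analyzes it, and Section 5 proves the lower bound. Section 6 concludes.

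*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|y\|_R^2=y^TRy$. Logarithms are natural, and terms $k\log(\cdot)$ are zero when $k=0$. All constants in $O(\cdot)$ are absolute. Arithmetic, including square roots, is exact.

## 2 Problem Statement and Fundamentals

### 2.1 Problem Statement

For a positive definite $R\in\mathbb R^{n\times n}$, consider

$$J^*=\min_{y\in Y}J(y),\qquad J(y)=\tfrac12\|y\|_R^2,\qquad Y=\{y: Ay=b,\ Cy\le d\}.\tag{1}$$

**Assumption 2.1** The set $Y$ is nonempty, and a number $r>0$ is known such that the optimizer $y^*$ satisfies $\|y^*\|_R\le r$.

**Definition 1 ($\epsilon$ primal solution)** This is a point $y\in Y$ with $J(y)-J^*\le\epsilon$.

Outside Section 2.2 we use a normal form. A Cholesky change of variables makes $R=I$. Each equality is written as two inequalities, zero rows are removed, and the other rows are normalized. The constraints then read $s_i(y)\ge0$, where $s_i(y)=s_i(0)-c_i^Ty$ and $\|c_i\|=1$.

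**Definition 2 (margin and rank)** For $\eta>0$, let

$$\delta=\min\big(\{r\}\cup\{s_i(y^*):s_i(y^*)>0\}\big),\qquad U_\eta=\operatorname{span}\{c_i:s_i(y^*)<\eta\},\qquad k(\eta)=\dim U_\eta .$$

For $\eta\le\delta$, $k(\eta)$ equals the rank $k$ of the constraints active at $y^*$.

Since $Y$ is a polyhedron, the Karush–Kuhn–Tucker (KKT) conditions characterize $y^*$. They imply

$$y^*\in U_\eta,\qquad J(y)-J^*\ge\tfrac12\|y-y^*\|^2\quad(y\in Y).\tag{2}$$

A *query* at $x$ either confirms $x\in Y$ or returns an arbitrary constraint with $s_i(x)<0$. One pass through the constraints answers it.

### 2.2 The Primal-dual Gradient Method and Its KKT Test

ASBSM runs the iteration

$$\theta^{j+1}=\theta^j+\alpha_\theta^j(Ay^j-b),\qquad \lambda^{j+1}=\max\{0,\lambda^j+\alpha_\lambda^j(Cy^j-d)\},$$

where $y^j=-R^{-1}(A^T\theta^j+C^T\lambda^j)$. It forms the set $\mathcal A^j=\{i:C_iy^j\ge d_i\text{ or }\lambda_i^j>0\}$. One of its stopping tests is a linear program. This test seeks a KKT point at which $\mathcal A^j$ is tight and whose inequality multipliers vanish outside $\mathcal A^j$.

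A standard identification argument (compare [2, 3]) already removes the threshold on $\epsilon$.

**Proposition 1** If $y^j\to y^*$ and the positive step sizes satisfy $\sum_j\alpha_\lambda^j=\infty$, then this KKT system is feasible for all large $j$.

*Proof* If $C_iy^*<d_i$, then $C_iy^j-d_i$ is eventually below a negative constant. Hence $\lambda_i^j$ reaches zero and stays there. So every constraint in $\mathcal A^j$ is tight at $y^*$ for large $j$.

Moreover, $-Ry^j\in\operatorname{range}(A^T)+\operatorname{cone}\{C_i^T:i\in\mathcal A^j\}$. There are finitely many such cones, and each is closed. Every cone that occurs infinitely often therefore contains $-Ry^*$. ∎

The stopping time, however, cannot be bounded in terms of $r/\delta$ and $k$.

**Example 1** Let $R=I$ and $0<\mu<1$, with constraints

$$\pm\sqrt{1-\mu^2}\,y_2\le\mu(y_1-1),\qquad y_1\ge\tfrac12,\qquad y_1\le2 .$$

Then $y^*=(1,0)$ and $k=2$, and $r=1$ gives $\delta=\frac12$. Start from $\lambda=0$ with step sizes at most $\frac13$. By induction, $\lambda_1=\lambda_2$, $\lambda_4=0$, $y_2=0$ and $y_1=2\mu\lambda_1+\lambda_3\in[0,1]$. Indeed, one step raises $y_1$ by at most $\frac13(2\mu^2+1)(1-y_1)$.

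It follows that $\lambda_1^j\le j\mu/3$. For $j<3/(4\mu^2)$, either $\lambda_3^j>0$ or $y_1^j<\frac12$, so $3\in\mathcal A^j$. Every exit of ASBSM needs a feasible point at which an estimated active set is tight, but no feasible point has $y_1=\frac12$. Thus ASBSM takes $\Omega(\mu^{-2})$ iterations for every $\epsilon$. Appending coordinates confined to $[-1,1]$ gives the same example in any higher dimension.

## 3 Active Set Promotion Method (ASPM)

The method rewards the growth of multipliers. When a multiplier becomes too large to belong to an inactive constraint, that constraint is promoted to an equality.

### 3.1 The Dual Potential

A *cut* is an affine function $s_i$ with gradient $-c_i$, where $\|c_i\|=1$. From now on indices refer to generated cuts, and repetitions are allowed. Given a center $\bar x$, the state consists of:

- an affine set $E$, with orthogonal projector $\Pi$ onto its direction space;
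- a list of cuts with multipliers $\lambda_i>0$;
- a subset $S$ of *live* cuts, with scales $u_i>0$.

Let $\hat y$ attain the dual value

$$g=\min_{y\in E}\Big\{\tfrac12\|y-\bar x\|^2-\sum_i\lambda_is_i(y)\Big\},$$

where the sum includes all cuts. Let $B$ have rows $a_i^T$, where $a_i=u_i\Pi c_i$ for $i\in S$. Put

$$H=I+B^TB,\qquad Z=(I+BB^T)^{-1},\qquad P=BH^{-1}B^T=I-Z .$$

For $i\in S$, define

$$\tau_i=P_{ii},\qquad \omega_i=\frac{\lambda_i}{u_i},\qquad q_i=\frac{\tau_i}{\omega_i},\qquad e_i=1-q_i,\qquad G_i=q_i^2-u_is_i(\hat y).$$

Also let $\nu=(G^TZG)^{1/2}$. Since $0\preceq P\prec I$, the leverage scores $\tau_i$ satisfy

$$\sum_lP_{il}^2\le\tau_i<1.\tag{3}$$

The potential is

$$\Psi=g+V+\sum_{i\in S}\Big(2\tau_i-\frac{\tau_i^2}{\omega_i}\Big),\qquad V=\tfrac12\log\det H .$$

Suppose that $u$ is fixed and the live multipliers change so that $\omega$ becomes $\omega+w>0$. Direct expansion shows that $\Psi$ changes by exactly

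$$G^Tw-\tfrac12\|B^Tw\|^2-\sum_{i\in S}\frac{q_i^2w_i^2}{\omega_i+w_i}.\tag{4}$$

### 3.2 The Algorithm

Fix $\beta=10^{-4}$, $\sigma=10^{-6}$, $t=10^{-15}$ and $\gamma=10^{-23}$. These values are chosen for ease of verification and are not meant for practical use.

**Algorithm 1 (ASPM)**

*Input:* a center $\bar x$, numbers $0<\delta_0\le\eta\le r$, and an integer budget $N\ge1$.

*Initialize:* Rescale all lengths by a common factor so that $\eta=8/\sigma$. Set $M=3Nr/\delta_0$ and $E=\mathbb R^n$, with no cuts.

*Repeat $N$ times, performing the first applicable step:*

1. **Promote.** If some $i\in S$ has $u_i>M$ and $\Pi c_i\ne0$, replace $E$ by $E\cap\{s_i=0\}$.
2. **Rescale.** Choose $i\in S$ maximizing $|e_i|$. If $|e_i|>0.1$ and $\tau_i\ge\sigma$, multiply $u_i$ by $(1+t)^{\operatorname{sign}e_i}$, keeping $\lambda$ fixed.
3. **Retire.** If some $i\in S$ has $\tau_i<\sigma$, remove it from $S$. Its multiplier stays in $g$ and never changes again.
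4. **Ascend.** If $\nu>0.1$, replace $\omega$ by $\omega+tZG/\nu$, keeping $u$ fixed.
5. **Cut.** Query $x=\hat y-B^TZG$.
   - If $x\notin Y$, let $s_+$ be the returned constraint.
   - If $x\in Y$, record it. Stop if $x=0$, and otherwise take the *objective cut* $s_+(y)=\|x\|-x^Ty/\|x\|$.
   - Stop if $\Pi c_+=0$. Otherwise choose $u_+>0$ so that $a_+=u_+\Pi c_+$ satisfies $a_+^TH^{-1}a_+=\beta$.
   - Set $\omega_+=\beta/(1+\beta)$ and replace $\omega$ by $\omega-\omega_+BH^{-1}a_+$, keeping $u$ fixed. Then add $s_+$ to $S$ with $\lambda_+=u_+\omega_+$.

*Output:* the recorded point of least norm, in the original units, if there is one.

**Remark 1** Each step takes at most one query and $O(N(n+N))$ further operations in normal form. Store the cuts, $B$, $Z$, and an orthonormal basis of the promoted normals. A step changes $I+BB^T$ by rank at most two, or adds or deletes one row and column. Hence $Z$ is updated by the Woodbury and Schur complement formulas. Products with $H^{-1}$ use $H^{-1}=I-B^TZB$.

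## 4 Optimization Properties of ASPM

### 4.1 Bounds on the Potential

Put $\Lambda=3+2\log M$. Whenever Step 1 is inapplicable, $\|H\|\le1+NM^2$. Step 1 does not increase $\|H\|$, and every other step at most doubles it. Since $M\ge N$, throughout the run we have

$$2+\tfrac12\log\|H\|\le\Lambda.\tag{5}$$

**Lemma 1** Algorithm 1 maintains $\omega_i\ge\sigma/2$ for all $i\in S$. After $j$ completed steps, of which $f$ are promotions,

$$\Psi\ge\gamma(j-f)-f\Lambda .$$

*Proof* Initially $\Psi=0$. We examine each step, assuming the invariant beforehand.

*Promote.* The value $g$ cannot decrease, and $\omega$ is unchanged. With $v=\Pi c_i/\|\Pi c_i\|$, the matrix $BB^T$ decreases by $(Bv)(Bv)^T$. The determinant is therefore multiplied by

$$1-v^TB^TZBv=v^TH^{-1}v\ge1/\|H\| .$$

The change in $Z$ is positive semidefinite, has rank at most one, and is at most $I$. So the $\tau_l$ decrease, by at most $1$ in total. The last sum in $\Psi$ thus loses at most $2$. By (5), the total loss is at most $\Lambda$.

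*Rescale.* If $\omega_i$ decreases, then $e_i>0$, so $\omega_i>\tau_i\ge\sigma$ beforehand. The invariant therefore holds along the whole step.

Let $\varphi(\xi)$ be the potential with $u_i$ replaced by $u_i\exp\xi$. Differentiation gives

$$V'=\tau_i,\qquad \omega_i'=-\omega_i,\qquad \tau_l'=2(\tau_i\mathbf 1_{l=i}-P_{il}^2),\qquad \tau_l''=2(1-2\tau_i)\tau_l' .$$

Consequently

$$\varphi'=\tau_ie_i+2\sum_le_l\tau_l'=\tau_ie_i+4\Big(\tau_ie_i-\sum_lP_{il}^2e_l\Big).$$

By (3) and the maximality of $|e_i|$, we get $\operatorname{sign}(e_i)\varphi'(0)\ge\tau_i|e_i|\ge\sigma/10$.

Along the step, $\sum_l|\tau_l'|\le4\tau_i(1-\tau_i)\le1$ and $\sum_l|\tau_l''|\le2$. Also $|e_l|\le2/\sigma$ and $|e_l'|\le4/\sigma$. Differentiating the first expression for $\varphi'$ gives $|\varphi''|\le(2+4+8+8)/\sigma$. The step length $\log(1+t)$ lies in $[t/2,t]$, so the gain is at least

$$\frac t2\Big(\frac\sigma{10}-\frac{11t}\sigma\Big)\ge\gamma .$$

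*Retire.* Step 2 is inapplicable. So either $\max_l|e_l|\le0.1$, or the chosen maximizer has leverage below $\sigma$ and hence $0\le q_l\le2$. In both cases $\max_l|e_l|\le1$.

Removing $i$ changes $V$ by $\frac12\log(1-\tau_i)\ge-\sigma$ and deletes a summand that is at most $2\sigma$. Every other $\tau_l$ increases by $\zeta_l=P_{il}^2/(1-\tau_i)$, and $\sum_{l\ne i}\zeta_l\le\tau_i<\sigma$ by (3). Its summand changes by

$$2e_l\zeta_l-\zeta_l^2/\omega_l\ge-4\zeta_l .$$

Since $g$ is unchanged, the total loss is at most $7\sigma$.

In the remaining two cases, Steps 2 and 3 are both inapplicable. Therefore

$$\tau_i\ge\sigma,\qquad 0.9\le q_i\le1.1\qquad(i\in S).\tag{6}$$

*Ascend.* The vector $w=tZG/\nu$ satisfies $G^Tw=t\nu$ and $\|w\|^2+\|B^Tw\|^2=t^2$. By (6), $\omega_i+w_i\ge0.9\sigma-t\ge\sigma/2$. By (4), the gain is at least $t/10-3t^2/\sigma\ge\gamma$.

*Cut.* Let $p=BH^{-1}a_+$. Then

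$$\|p\|^2+\|H^{-1}a_+\|^2=\beta,\qquad p_i^2\le\beta\tau_i .$$

Put $w=-\omega_+p$ and $v=B^Tw+\omega_+a_+=\omega_+H^{-1}a_+$. It follows that $\|w\|^2+\|v\|^2\le\beta^3$ and $|w_i|\le10^{-3}\tau_i$. By (6), the new values $\tilde\omega_i=\omega_i+w_i$ satisfy

$$\tilde\omega_i\ge0.9\tau_i,\qquad 1-\tau_i/\tilde\omega_i\le0.11.\tag{7}$$

Since $\omega_+\ge\sigma/2$, the invariant is preserved.

First change the multipliers, including $\lambda_+$, while holding $S$ and $B$ fixed. As in (4), the potential changes by

$$G^Tw-\omega_+u_+s_+(\hat y)-\tfrac12\|v\|^2-\sum_iq_i^2w_i^2/\tilde\omega_i.\tag{8}$$

The definition of $x$ gives $x\in E$ and

$$G=ZG+B(\hat y-x),\qquad \|ZG\|^2+\|\hat y-x\|^2=\nu^2 .$$

Since $s_+(x)\le0$, we also have $-u_+s_+(\hat y)\ge a_+^T(\hat y-x)$. The first two terms of (8) are thus at least

$$(ZG)^Tw+(\hat y-x)^Tv\ge-\nu\beta^{3/2}\ge-0.001\beta .$$

By (6) and (7), the other two terms lose at most $2\beta^3/\sigma=0.02\beta$.

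Now make the new cut live. Each old $\tau_i$ decreases by $\zeta_i=p_i^2/(1+\beta)$, where $\zeta_i\le\beta\tau_i$ and $\sum_i\zeta_i\le\beta$. By (7), the old summands lose

$$\sum_i\Big(2(1-\tau_i/\tilde\omega_i)\zeta_i+\zeta_i^2/\tilde\omega_i\Big)\le0.23\beta .$$

The new cut has leverage $\omega_+$, so its summand equals $\omega_+\ge0.99\beta$. Finally, $V$ gains $\frac12\log(1+\beta)\ge0.49\beta$. The net gain exceeds $\beta$.

There are no more retirements than cuts, and $\beta-7\sigma\ge2\gamma$. Summing over the steps proves the lemma. ∎

The next bound is where the dimension disappears.

**Lemma 2** Work in the units of Algorithm 1. Let $z\in E$, and let $U$ be a subspace such that every cut satisfies

$$s_i(z)\ge\eta\operatorname{dist}(c_i,U).\tag{9}$$

Then

$$\Psi\le\tfrac12\|z-\bar x\|^2+\Lambda\dim U-\frac\sigma4\sum_{i\in S}u_is_i(z).$$

*Proof* All $s_i(z)$ are nonnegative, and $\lambda_i\ge\sigma u_i/2$ on $S$. Hence

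$$g\le\tfrac12\|z-\bar x\|^2-\frac\sigma2\sum_{i\in S}u_is_i(z).\tag{10}$$

Let $\mathrm{sv}_l$ denote the $l$-th largest singular value. Then

$$\Psi-g\le V+2\operatorname{tr}P=\sum_l\psi(\mathrm{sv}_l(B)),\qquad \psi(\xi)=\tfrac12\log(1+\xi^2)+\frac{2\xi^2}{1+\xi^2}\le2\xi .$$

By (5), each of the first $\dim U$ terms is at most $\Lambda$.

Split every $c_i$ into its components in $U$ and $U^\perp$, and split $B=B_1+B_2$ accordingly. Since $\operatorname{rank}B_1\le\dim U$, Weyl's inequality gives $\mathrm{sv}_{l+\dim U}(B)\le\mathrm{sv}_l(B_2)$. The sum of the singular values of $B_2$ is at most the sum of its row norms. By (9) and $\eta=8/\sigma$, the remaining terms total at most

$$2\sum_{i\in S}u_i\operatorname{dist}(c_i,U)\le\frac\sigma4\sum_{i\in S}u_is_i(z).$$

Adding (10) completes the proof. ∎

### 4.2 Feasible Solutions for Every Tolerance

**Theorem 1** There is an absolute integer $\kappa\ge1$ with the following property. Let Assumption 2.1 hold, and let $0<\delta_0\le\eta\le r$ with $\delta_0\le\delta$. If

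$$N\ge\kappa\Big(1+\frac{\|y^*-\bar x\|^2}{\eta^2}+k(\eta)\log\frac{2k(\eta)\,r}{\delta_0}\Big),\tag{11}$$

then Algorithm 1 returns an $\eta^2/2$ primal solution. In particular, $\eta=\min\{r,\sqrt{2\epsilon}\}$ gives an $\epsilon$ primal solution for any $\epsilon>0$.

*Proof* Work in the units of the algorithm, and write $U=U_\eta$ and $K=k(\eta)$. Suppose that every recorded point has $J(x)-J^*>\eta^2/2$. In particular, $0$ is never recorded.

*All cuts satisfy (9) with $z=y^*$.* A constraint of (1) has either $c_i\in U$ or $s_i(y^*)\ge\eta$, and each case gives (9). For an objective cut at $x$,

$$\|x\|\,s_+(y^*)=x^T(x-y^*)=J(x)-J^*+\tfrac12\|x-y^*\|^2\ge\eta\|x-y^*\|\ge\eta\operatorname{dist}(x,U).$$

The last inequality uses $y^*\in U$. Dividing by $\|x\|$ gives (9).

An objective cut also satisfies

$$s_+(y^*)\ge\|x\|-\|y^*\|\ge\sqrt{\|y^*\|^2+\eta^2}-\|y^*\|\ge\frac{\eta^2}{3r}.$$

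Positive slacks of the original constraints at $y^*$ are at least $\delta_0$. By the choice of $M$, every cut therefore satisfies

$$s_i(y^*)=0\quad\text{or}\quad Ms_i(y^*)\ge N\eta.\tag{12}$$

*The optimizer stays in $E$.* Suppose that $y^*\in E$ after $j$ steps. All promoted cuts vanish at $y^*$, so their normals lie in $U$ by (9). They are linearly independent by the condition in Step 1. Hence there have been at most $K$ promotions.

Lemmas 1 and 2, together with $2\Lambda+\gamma\le11\log M$, now give

$$\gamma j+\frac\sigma4\sum_{i\in S}u_is_i(y^*)\le W:=\frac{32}{\sigma^2}\frac{\|y^*-\bar x\|^2}{\eta^2}+11K\log M.\tag{13}$$

Here $\log M=\log N+\log(3r/\delta_0)$, and

$$11K\log N\le\gamma N/2+11K\log(22K/\gamma).$$

Thus (11) implies $W<\gamma N$ for a sufficiently large absolute $\kappa$.

If the next step promoted a cut with $s_i(y^*)>0$, then (12) would give $\frac\sigma4u_is_i(y^*)>2N$. This contradicts (13). By induction, $y^*\in E$ throughout.

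*The run does not stop early.* If $\Pi c_+=0$, then $s_+(x)=s_+(y^*)$ because both points lie in $E$. This is impossible for a violated constraint, where $s_+(x)<0\le s_+(y^*)$. It is also impossible for an objective cut, where $s_+(x)=0<s_+(y^*)$.

All $N$ steps are therefore completed, and (13) gives $\gamma N\le W<\gamma N$. This contradiction shows that some recorded point, and hence the best one, is an $\eta^2/2$ primal solution. ∎

### 4.3 Exact Termination

Given a point $x$ and a radius $\eta$, the *finishing procedure* starts from $F=\mathbb R^n$ and repeats the following round.

1. Let $x_F$ and $o_F$ be the projections of $x$ and $0$ onto $F$.
2. Query the point $z$ of the segment $[x_F,o_F]$ at distance $\min\{\eta,\|x_F-o_F\|\}$ from $x_F$.
3. If $z\in Y$, return it. Otherwise replace $F$ by $F\cap\{s_i=0\}$ for the returned constraint. Abort if its normal depends linearly on the earlier ones.

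Each round counts as one step. The first $N$ rounds obey the cost bound of Remark 1.

**Lemma 3** If $x$ is an $\eta^2/2$ primal solution and $2\eta\le\delta$, the finishing procedure returns $y^*$ within $k+1$ rounds.

*Proof* Suppose $y^*\in F$, as holds initially. By (2), $\|x_F-y^*\|\le\eta$. The point $z$ has least norm among the points of $F$ within distance $\eta$ of $x_F$. Hence $\|z\|\le\|y^*\|$, and $z\in Y$ forces $z=y^*$.

Otherwise the returned constraint satisfies $s_i(y^*)<\|z-y^*\|\le2\eta\le\delta$. It is therefore active, and $y^*$ stays in $F$. Since $s_i(z)\ne s_i(y^*)$, its normal is independent of the earlier ones. This can happen at most $k$ times. ∎

**Algorithm 2 (exact ASPM)** For $j=1,2,\dots$:

1. Run Algorithm 1 with $\bar x=0$, $\delta_0=\eta=2^{-j}r$ and $N=5\kappa4^j$.
2. If it returns a point, run the finishing procedure from that point for at most $N$ rounds.
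3. If this gives $z\in Y$, test whether $-z\in\operatorname{cone}\{c_i:s_i(z)=0\}$, where $i$ ranges over the constraints of (1). If so, return $z$.

The last test is the linear KKT test of [1] with the primal point fixed. It reads all constraints tight at $z$, and we count it separately from the steps.

**Theorem 2** Under Assumption 2.1, Algorithm 2 returns $y^*$ after

$$O\big(r^2/\delta^2+k\log 2k\big)$$

steps and $O(\log(2(k+1)r/\delta))$ KKT tests. It needs no knowledge of $\delta$ or $k$.

*Proof* Any point that passes the test is $y^*$. Let $j\ge1$ be the first index with $2^j\ge2r/\delta$ and $4^j\ge k\log2k$. Then $2\eta\le\delta$ and $k(\eta)=k$. Moreover,

$$k\log(2k\cdot2^j)\le2k\log2k+2^j\le3\cdot4^j .$$

So (11) holds, and $N\ge k+1$. By Theorem 1 and Lemma 3, the algorithm stops by stage $j$. The budgets sum to $O(4^j)=O(r^2/\delta^2+k\log2k)$, and each stage makes at most one test. ∎

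When bounds on the parameters are available, the tests can be omitted. Nearly active constraints can then also be charged to the rank, so that the margin enters only logarithmically.

**Corollary 1** Let Assumption 2.1 hold. Suppose we are given $0<\delta_0\le\delta/2$, a number $\rho\in[\delta_0,r]$, and an integer $K\ge\max\{1,k(\rho)\}$. Then $y^*$ can be computed, with no KKT test, in

$$O\Big(\frac{r^2}{\rho^2}+K\log\frac{2Kr}{\delta_0}\,\log\frac{2\rho}{\delta_0}\Big)$$

steps. For $\rho=\delta_0$, this is $O(r^2/\delta_0^2+K\log2K)$.

*Proof* Apply Theorem 1 with $\bar x=0$ and $\eta=\rho$. While $\eta>\delta_0$, take the last output as the new center, replace $\eta$ by $\max\{\eta/2,\delta_0\}$, and apply it again.

By (2), each later run has $\|y^*-\bar x\|\le2\eta$, and $k(\eta)\le K$. So a budget of $O(K\log(2Kr/\delta_0))$ suffices for each of these $O(\log(2\rho/\delta_0))$ runs. Lemma 3 then gives $y^*$. The last claim follows from $K\log(2Kr/\delta_0)\le2K\log2K+r/\delta_0$. ∎

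## 5 A Lower Bound

We use the resisting oracle technique of Nemirovski and Yudin [13].

**Theorem 3** Let $0<\delta\le r/2$ and $k\ge1$. Put $T=\max\{\lfloor r^2/(4\delta^2)\rfloor,k\}$, and let $n\ge2T$. Consider a deterministic method that learns the constraints only through queries and makes fewer than $T$ of them. On some instance, with valid answers to its queries, it fails to output a feasible point. The instance has $R=I$, $\|y^*\|\le r$, margin at least $\delta$, active rank at most $k$, and a compact feasible set with nonempty interior.

*Proof* We may assume that the method queries $x_1,\dots,x_{T-1}$ and outputs $x_T$. When $x_j$ is revealed, choose a unit vector $v_j$ orthogonal to $x_1,\dots,x_j$ and $v_1,\dots,v_{j-1}$. Impose the constraint $v_j^Ty\ge h$, with $h>0$ fixed below. It is violated at $x_j$, so it is a valid answer for $j<T$, and it makes $x_T$ infeasible. Also impose $\|y\|_\infty\le2r$.

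If $T=k$, take $h=r/\sqrt k$. Then $y^*=h\sum_jv_j$ has norm $r$ and active rank $k$. The box constraints have slack at least $r$.

Otherwise take $h=\delta$, put $z=2\delta\sum_jv_j$, and add the constraint $z^Ty\ge\|z\|^2$. Then $y^*=z$ has norm at most $r$, active rank $1$ and margin $\delta$.

In both cases $\frac32y^*$ is strictly feasible. ∎

Corollary 1 with $\rho=\delta_0=\delta/2$ uses only queries. It matches Theorem 3 up to a constant factor when $r^2/\delta^2\ge k\log2k$, and up to $O(\log2k)$ in general.

## 6 Conclusion

Finite termination needs no lower threshold on the tolerance. Promoting constraints with large multipliers also gives a step count for the exact optimizer that depends only on the primal ratio $r/\delta$ and the active rank. No such bound holds for ASBSM.

The results concern worst-case complexity in exact arithmetic, and the constants are large. The lower bound does not cover randomized methods or methods that combine all constraint rows in one step. Whether the factor $\log2k$ is necessary remains open.
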